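# Identification Among Infinitely Many Hypotheses: When Moments Determine the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian predictor identifies the data-generating process once its posterior probability reaches a chosen threshold. Prijatelj, Ireland, and Scheirer state that, for a finite hypothesis set, the number of observations this takes has finite moments that determine its distribution. We remove the restriction to finite sets. For i.i.d. observations with bounded likelihood ratios, we prove that all moments are finite for every hypothesis set and every prior that gives the true process positive probability. Our explicit bounds require no separation between hypotheses and no limit on the dimension. The likelihood ratio condition is automatic on finite alphabets, where we also treat ergodic processes of bounded memory. Without bounded ratios or bounded memory, every moment of order above one can be infinite. On finite alphabets, the moments determine the distribution if

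$$\int_0^1\sqrt{\log(1/W(\delta))}\,d\delta=\infty,$$

where $W(\delta)$ is the prior probability of the false hypotheses within distance $\delta$ of the truth. For evenly spread priors on i.i.d. processes, we prove that this condition is also necessary, and we find the tail up to constants in the exponent. In particular, the sample complexity of identifying a coin among all coins of rational bias can have finite moments that do not determine it.

## I. Introduction

Suppose we toss a coin until we are 99% sure that it is fair. If it is fair, and we entertain only a few other biases, then each of them loses probability at an exponential rate. Suppose instead that we entertain every bias that can be written as a fraction. However long we have tossed, infinitely many rivals remain almost untouched by the evidence. Doob's consistency theorem [2] implies that we will finish, but it does not say how long we will wait. This situation is common, because the descriptions in a programming language form an infinite set.

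Prijatelj, Ireland, and Scheirer [1] call the waiting time the *sample complexity* and study its distribution. Their main result, the theorem on partial identification of an i.i.d. process, concerns a finite hypothesis set. It states that all moments are finite and determine the distribution, and it relates the mean to the expected posterior surprisal of the truth. For finite sets, finiteness and determinacy also follow from the exponential tail bounds of sequential analysis [3], [4]. Those bounds rest on a positive separation between the truth and its rivals, which infinite sets usually lack.

We show that the two conclusions behave differently without separation. Finiteness of the moments survives for arbitrary priors, while determinacy has a sharp threshold. We know of no earlier result that gives all moments for arbitrary unseparated hypothesis sets, or that locates this threshold. The Appendix discusses the closest work and the origins of our techniques.

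### A. Contributions

1. In Section IV, we prove a tail bound for arbitrary i.i.d. hypothesis sets with likelihood ratios at most $K$. It bounds the $m$-th moment by twice the $m$-th power of the *fixed* sample size needed to reach risk $\lceil10K\rceil^{-4m}/64$. We also show that no unbounded envelope can replace $K$.
2. In Section V, we treat arbitrary sets of bounded-memory processes on a finite alphabet. We prove that all moments are finite and give an integral test for determinacy. The memory bound cannot be dropped.
3. In Section VI, we prove that the tail bound of Section V and both determinacy tests are sharp for evenly spread priors on i.i.d. processes.

## II. Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The hypothesis set $\Theta$ is a measurable space with prior $\Pi$. The true hypothesis is $\psi\in\Theta$, with $0<\Pi(\psi)<1$. Probabilities $P$ and expectations $E$ are taken under $\psi$. The observations $X_1,X_2,\dots$ take values in a standard Borel space, and $\mathcal F_n=\sigma(X_1^n)$, where $X_1^n=(X_1,\dots,X_n)$.

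The likelihood ratio $\Lambda_\theta(x_1^n)$ is the density, with respect to the law of $X_1^n$ under $\psi$, of the absolutely continuous part of its law under $\theta$. We assume it is jointly measurable.

The letters $a$ and $C$ denote positive constants that may change between lines. They may depend on the model, the prior, and the threshold, but not on time. We write $f\asymp g$ when $ag\le f\le Cg$ for large arguments.

A distribution is *determined by its moments* if no other distribution on $[0,\infty)$ has the same integer moments. By Carleman's theorem [16], this holds for a variable $T\ge0$ with finite moments if $\sum_{m\ge1}(ET^m)^{-1/(2m)}=\infty$.

## III. Problem Setting & Statement

As in [1], we assume that $\psi$ is identifiable: every other hypothesis gives the observations a different law. The posterior probability of $\psi$ at time $n$ is $1/(1+M_n)$, where

$$M_n=\frac1{\Pi(\psi)}\int_{\theta\ne\psi}\Lambda_\theta(X_1^n)\,\Pi(d\theta).$$

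**Definition 1.** Fix $p\in(0,1)$ and put $c=(1-p)/p$. The **sample complexity** is

$$\tau=\inf\{n\ge1:\Pi(\psi\mid X_1^n)\ge p\}=\inf\{n\ge1:M_n\le c\}.$$

This is the stopping condition in the proof in [1]. A predictor that stops when *any* hypothesis reaches probability $p$ stops no later than $\tau$. It therefore inherits our upper bounds and, through Carleman's theorem, our sufficient conditions for determinacy.

**Definition 2.** The **fixed-sample risk** and the corresponding **fixed sample size** are

$$\varepsilon(n)=E\min(1,M_n/c),\qquad N(\delta)=\min\{n\ge1:\varepsilon(n)\le\delta\}.$$

Thus $\varepsilon(n)$ is the least weighted sum of the two error probabilities, with weights $1$ and $M_0/c$, in testing $\psi$ against the mixture of its rivals from $n$ observations.

Since $M_n$ is a nonnegative supermartingale, $\varepsilon$ is nonincreasing. For i.i.d. hypotheses, $\varepsilon(n)\to0$. Indeed, consider the event that the empirical frequencies of a countable generating algebra converge to their probabilities under $\psi$. It has probability one under $\psi$ and zero under every rival. The mixture of the rivals is therefore singular to $P$, and so $M_n\to0$ almost surely.

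Our task is to pass from information at single times to the distribution of $\tau$. The immediate bound $P(\tau>n)\le\varepsilon(n)$ is inadequate, because $\varepsilon$ may decrease very slowly. We will gain one factor for each geometric scale of time. The next lemma records what such a gain implies.

**Lemma 1** (From Scales to Moments). *Let $B\ge2$ be an integer and let $q:\mathbb Z^+\to[0,1]$ be nonincreasing with limit zero. Suppose*

$$P(\tau>tB^J)\le\prod_{j=0}^Jq(tB^j)\qquad\text{for all integers }t\ge1,\ J\ge0.\tag{1}$$

*Then $E\tau^m\le2t_m^m$ for every $m\ge1$, where $t_m=\min\{t:q(t)\le1/(2B^m)\}$. If $\sum_nn^{-3/2}\log(1/q(n))=\infty$, then $\tau$ is determined by its moments.*

*Proof.* By (1), $P(\tau>t_mB^J)\le(2B^m)^{-J-1}$. Hence $\tau$ is almost surely finite, and

$$E\tau^m\le t_m^m+\sum_{J\ge0}(t_mB^{J+1})^m(2B^m)^{-J-1}=2t_m^m.$$

Since $\sum_{n\ge t}n^{-3/2}\le3t^{-1/2}$,

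$$3\sum_mt_m^{-1/2}\ge\sum_n\frac{\#\{m:t_m\le n\}}{n^{3/2}}\ge\sum_n\frac1{n^{3/2}}\left(\frac{\log(1/q(n))}{\log B}-2\right).$$

Divergence of the last series gives Carleman's condition. ∎

## IV. Partial Identification in an Arbitrary Hypothesis Set

In this section all hypotheses are i.i.d. We first prove an approximate independence property for symmetric functions of nested samples whose sizes grow geometrically.

**Lemma 2** (Decoupling Across Scales). *Let $K\ge1$, $B=\lceil10K\rceil$, and $n_j=tB^j$ for $0\le j\le J$. Let $Y_j=f_j(X_1^{n_j})$, where $f_j$ is symmetric, takes values in $[\eta_j,1]$ with $\eta_j>0$, and satisfies*

$$f_j(x_1,x_2,\dots,x_{n_j})\le K\,Ef_j(X_1,x_2,\dots,x_{n_j}).\tag{2}$$

*Then*

$$E\prod_{j=0}^J\left(\frac{Y_j}{EY_j}\right)^{1/2}\le\prod_{j=0}^J\eta_j^{-1/4}.$$

*Proof.* Put $a_j=\log(1/\eta_j)$, $V_{j,n}=E[Y_j\mid\mathcal F_n]$, and $\rho_{j,n}=V_{j,n}/V_{j,n-1}$. Then $Y_j/EY_j=\prod_n\rho_{j,n}$.

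Fix $n\in(n_{i-1},n_i]$, where $n_{-1}=0$. Write $\rho_j=\rho_{j,n}$, and let $E'$ denote expectation given $\mathcal F_{n-1}$. We have $E'\rho_j=1$ for all $j$, and $\rho_j=1$ for $j<i$. By symmetry and (2), $\rho_j\le K$.

Let $j>i$. Given $\mathcal F_{n-1}$, the function $Y_j/V_{j,n-1}$ is a probability density for the remaining $n_j-n+1\ge n_j/2$ observations. It is at most $1/\eta_j$, so its relative entropy is at most $a_j$. By symmetry, each of its one-coordinate marginals is the density $\rho_j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$E'[\rho_j\log\rho_j]\le2a_j/n_j.$$

On $[0,K]$ we have $x\log x-x+1\ge(x-1)^2/(2K)$, so

$$\chi_j^2:=E'(\rho_j-1)^2\le4Ka_j/n_j.$$

Telescoping twice gives

$$\prod_{j>i}\rho_j=1+\sum_{j>i}(\rho_j-1)+\sum_{i<j<l}(\rho_j-1)(\rho_l-1)\prod_{i<k<j}\rho_k.$$

The linear terms have mean zero. By Cauchy–Schwarz and $\sum_{j>i}2^{-(j-i)}\le1$,

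$$
\begin{aligned}
E'\prod_{j>i}\rho_j
&\le1+\sum_{i<j<l}K^{j-i-1}\chi_j\chi_l
\le1+\frac12\Big(\sum_{j>i}K^{(j-i-1)/2}\chi_j\Big)^2\\
&\le1+\frac12\sum_{j>i}2^{j-i}K^{j-i-1}\chi_j^2
\le1+2\sum_{j>i}(2K)^{j-i}\frac{a_j}{n_j}.
\end{aligned}
$$

Another use of Cauchy–Schwarz, with $E'\rho_i=1$, yields

$$E'\prod_{j\ge i}\rho_j^{1/2}\le\exp\Big(\sum_{j>i}(2K)^{j-i}\frac{a_j}{n_j}\Big).$$

This bound is deterministic, and at most $n_i$ values of $n$ use it. By successive conditioning, the logarithm of the expectation in the lemma is at most

$$\sum_ja_j\sum_{i<j}(2K/B)^{j-i}\le\sum_ja_j\sum_{k\ge1}5^{-k}=\frac14\sum_ja_j.\qquad∎$$

**Theorem 1** (Sample Complexity for Any Hypothesis Set and Any Prior). *Let the hypotheses be i.i.d. Suppose that, for some $K\ge1$,*

$$\Lambda_\theta(x)\le K\,E\Lambda_\theta(X_1)\qquad\text{for all }\theta\text{ and }x.\tag{3}$$

*Put $B=\lceil10K\rceil$. Then, for all integers $t\ge1$ and $J\ge0$,*

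$$P(\tau>tB^J)\le\prod_{j=0}^J\min\big(1,4\varepsilon(tB^j)\big)^{1/4}.\tag{4}$$

*All moments of $\tau$ are finite, with*

$$E\tau^m\le2\,N\big(B^{-4m}/64\big)^m.\tag{5}$$

*If $\sum_nn^{-3/2}\log(1/\varepsilon(n))=\infty$, they determine its distribution.*

*Proof.* We first check (2) for $f=\min(1,M_n/c)$. Fix all observations but the first, and view $Z=M_n/c$ as a function of that observation, with mean $z$. By (3), $0\le Z\le Kz$. The case $z=0$ is trivial. Otherwise concavity gives

$$\min(1,Z)\ge\frac{Z}{Kz}\min(1,Kz).$$

Averaging over the first observation shows that $K\,E\min(1,Z)\ge\min(1,Kz)\ge\min(1,Z)$. This is (2). The property is preserved on taking the maximum with a positive constant.

Let $n_j=tB^j$ and $\varepsilon_j=\varepsilon(n_j)$. If some $\varepsilon_j$ is zero, then $\tau\le n_j$ almost surely and (4) holds. Otherwise set $\eta_j=\varepsilon_j$ when $\varepsilon_j<1/4$, and $\eta_j=1$ for the other $j$. Apply Lemma 2 to

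$$Y_j=\max\big(\eta_j,\min(1,M_{n_j}/c)\big).$$

On $\{\tau>n_J\}$, every $Y_j$ equals one. Hence

$$P(\tau>n_J)\le\prod_j(EY_j)^{1/2}\eta_j^{-1/4}.$$

A factor with $\eta_j=1$ equals one. Every other factor is at most $(2\varepsilon_j)^{1/2}\varepsilon_j^{-1/4}=(4\varepsilon_j)^{1/4}$. This proves (4), and Lemma 1 gives the rest. ∎

*Remark 1.* On a finite alphabet, (3) always holds, with $1/K$ the least positive symbol probability under $\psi$. For absolutely continuous rivals, (3) says that $\Lambda_\theta\le K$. This covers noisy classification in which the hypotheses share an input distribution and every label has true conditional probability at least $1/K$. The input space is unrestricted and the class may have infinite VC dimension.

*Remark 2.* The quantity used for the mean in [1] is the expected posterior surprisal

$$E\log(1+M_n)=\log\frac1{\Pi(\psi)}-D_{KL}(X_1^n\,\|\,\hat X_1^n),$$

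where $\hat X$ is the Bayesian mixture. By concavity, $\varepsilon(n)\le E\log(1+M_n)/\log(1/p)$. Consequently $E\tau^m\le2n^m$ for any $n$ at which this surprisal is at most $B^{-4m}\log(1/p)/64$.

On infinite alphabets, the constant $K$ cannot be allowed to grow with the symbol, however slowly.

**Theorem 2** (No Unbounded Envelope Suffices). *Let $\psi$ have full support on a countably infinite alphabet, let $K(x)\ge1$ be unbounded, and let $p\in(0,1)$. There are a countable hypothesis set with $\Lambda_\theta(x)\le K(x)$ and a prior such that $E\tau^\alpha=\infty$ for every real $\alpha>1$.*

*Proof.* For $k\ge2$, choose distinct symbols $x_k$ with $K(x_k)\ge2^k$ and $y_k:=\psi(x_k)\le2^{-k^2}$. Let $\theta_k$ give $x_k$ probability $2^ky_k$ and rescale the other probabilities by a common factor. That factor lies in $[1-2^ky_k,1]$. Choose the prior so that $\Pi(\theta_k)/\Pi(\psi)=4c\,2^{-k}$.

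If $X_1=x_k$, then $M_n\ge4c(1-2^ky_k)^{n-1}\ge2c$ whenever $n-1\le1/(2^{k+1}y_k)$. Thus $E\tau^\alpha\ge y_k^{1-\alpha}2^{-\alpha(k+1)}$, which tends to infinity with $k$. ∎

## V. Extension to Ergodic Processes with Bounded Memory

Now let the alphabet be finite. Each hypothesis is a transition kernel $\theta(x\mid u)$, where the context $u$ consists of the previous $L$ symbols. The initial context is given. We assume that, under $\psi$, the chain of contexts is irreducible on the set $U$ of contexts that it can visit. Let $\mu$ be its stationary distribution. The i.i.d. case is $L=0$. Define

$$h(\theta)^2=\sum_{u\in U}\sum_x\Big(\sqrt{\theta(x\mid u)}-\sqrt{\psi(x\mid u)}\Big)^2.$$

Identifiability gives $h(\theta)>0$ for $\theta\ne\psi$.

**Definition 3.** The **local prior mass**, the **discrimination exponent**, and its **sum over scales** are

$$W(\delta)=\Pi(0<h\le\delta),\qquad s(t)=-\log\int_{\theta\ne\psi}e^{-th(\theta)^2}\,\Pi(d\theta),\qquad R(n)=\sum_{1\le k\le n}\frac{s(k)}k.$$

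The function $s$ is positive, increasing, and concave, and it tends to infinity. Hence $s(t)/t$ is nonincreasing, and for integers $n$,

$$\tfrac12s(2n)\le R(2n)-R(n)\le s(n)\le R(n),\qquad\log n=o(R(n)).\tag{6}$$

Splitting the integral at $h=\delta$ gives

$$W(\delta)e^{-t\delta^2}\le e^{-s(t)}\le W(\delta)+e^{-t\delta^2}.\tag{7}$$

**Lemma 3** (The Integral Test). *The series $\sum_ns(n)n^{-3/2}$ diverges if and only if*

$$\int_0^1\sqrt{\log\frac1{W(\delta)}}\,d\delta=\infty.\tag{8}$$

*Proof.* Put $g=\log(1/W)$ and $\delta_t=\sup\{\delta>0:t\delta^2\le g(\delta)\}$. Then $\delta_t$ is positive, finite, and nonincreasing in $t$. Applying (7) at $2\delta_t$ and at $\delta_t/2$ gives

$$t\delta_t^2/4-\log2\le s(t)\le8t\delta_t^2.\tag{9}$$

As $s(t)\to\infty$, we have $s(t)\asymp t\delta_t^2\asymp t\min(1,\delta_t)^2$. Tonelli's theorem completes the proof:

$$\int_0^\infty\frac{\min(1,\delta_t)^2}{\sqrt t}\,dt=\int_0^12\delta\int_0^{g(\delta)/\delta^2}\frac{dt}{\sqrt t}\,d\delta=4\int_0^1\sqrt{g(\delta)}\,d\delta.\qquad∎$$

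**Theorem 3** (Sample Complexity with Bounded Memory). *For every hypothesis set and prior as above, all moments of $\tau$ are finite, and $P(\tau>n)\le e^{-aR(n)}$ for large $n$. If (8) holds, the moments determine the distribution.*

*Proof.* Index vectors by the pairs $(u,x)$ with $u\in U$ and $\psi(x\mid u)>0$. Put $\nu_{ux}=\mu(u)\psi(x\mid u)$, and write the vector of transition counts at time $n$ as $n\nu+S_n$. For real vectors $y\ge0$, define

$$M(y)=\frac1{\Pi(\psi)}\int_{\theta\ne\psi}\prod_{u,x}\left(\frac{\theta(x\mid u)}{\psi(x\mid u)}\right)^{y_{ux}}\Pi(d\theta),$$

with $0^0=1$. Then $M_n=M(n\nu+S_n)$.

Let $y=n\nu+v$ and $\mu_*=\min_u\mu(u)$. Using $\log r\le2(\sqrt r-1)$, the logarithm of the integrand is at most

$$-\mu_*nh^2+C\|v\|h\le-\tfrac12\mu_*nh^2+C\|v\|^2/n.$$

Concavity gives $s(\mu_*n/2)\ge\mu_*s(n)/2$. Put $b(n)=\sqrt{n\,s(n)}$. There are therefore $c_1\in(0,1)$ and $n_0$ such that

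$$M(n\nu+v)\le Ce^{-as(n)}\le c\qquad\text{if }n\ge n_0,\ \|v\|\le c_1b(n),\ n\nu+v\ge0.\tag{10}$$

Solving the Poisson equation of the finite irreducible chain writes each coordinate of $S_n$ as a martingale with bounded increments plus a bounded term. Azuma's inequality then gives $\lambda>0$ such that

$$E\big[\exp(\lambda\|S_{n+k}-S_n\|^2/k)\mid\mathcal F_n\big]\le2\qquad(n\ge0,\ k\ge1).\tag{11}$$

Fix $t\ge n_0$. Put $k_j=t2^j$ for $j\ge0$, $k_{-1}=0$, and $z_j=\|S_{k_j}-S_{k_{j-1}}\|/\sqrt{k_j}$. The triangle inequality gives $\|S_{k_j}\|/\sqrt{k_j}\le\sum_{i\le j}2^{-(j-i)/2}z_i$. By Young's convolution inequality,

$$\sum_{j=0}^J\frac{\|S_{k_j}\|^2}{k_j}\le12\sum_{j=0}^Jz_j^2.$$

On $\{\tau>k_J\}$, the left side is at least $c_1^2\sum_js(k_j)$ by (10). Markov's inequality and (11) yield

$$P(\tau>t2^J)\le\prod_{j=0}^J2\exp\big(-\lambda c_1^2s(t2^j)/12\big).$$

After enlarging $n_0$, this proves (1) with $B=2$, where $q(n)=e^{-as(n)}$ for $n\ge n_0$ and $q(n)=1$ otherwise. For $t<n_0$, start at the first scale that is at least $n_0$. The tail bound follows from (6), and the other claims follow from Lemmas 1 and 3. ∎

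*Remark 3.* If $\Theta$ is finite, then $W$ vanishes near zero and $R(n)\asymp n$. We recover exponential tails, and with them the finiteness and determinacy conclusions of [1].

*Remark 4.* A common memory bound is needed even for binary observations. Let $\psi$ be a fair coin, with an initial context of zeros. For $\ell\ge1$ put $k=\ell^2$. Let $\theta_\ell$ output a one whenever the current run of ones has length in $[k,k+\ell)$, and a fair bit otherwise. Each $\theta_\ell$ is ergodic with finite memory. Set $\Pi(\theta_\ell)/\Pi(\psi)=2c\,2^{-\ell}$.

Along an initial run of ones, $M_n\ge2c$. After $k+\ell$ ones, $\theta_\ell$ alone contributes $2c$. With probability at least $1/2$, the next $2^{k-1}$ symbols contain no $k$ consecutive ones, and this contribution does not change. Hence $P(\tau>2^{k-1})\ge2^{-k-\ell-1}$ for all $\ell$, and $E\tau^\alpha=\infty$ for every $\alpha>1$.

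## VI. When the Moments Determine the Sample Complexity

We now prove a converse. In this section the hypotheses are probability vectors on $d\ge2$ symbols, and the observations are i.i.d. We assume $\psi_*:=\min_x\psi_x>0$, so $h(\theta)$ and $\|\theta-\psi\|$ are comparable. As in [1], we assume $\Pi(\psi)<p$, which means $M_0>c$. The centered count vector $S_n$ lies in $\mathbb V=\{v\in\mathbb R^d:\sum_xv_x=0\}$.

**Definition 4.** The prior is **evenly spread** if $W(\delta)>0$ for all $\delta>0$ and, for each $\gamma\in(0,1)$, there is $A\ge1$ such that

$$\Pi\big\{\theta:\|\theta-\phi\|\le\gamma\|\phi-\psi\|\big\}\ge W\big(\|\phi-\psi\|/A\big)^A$$

for all probability vectors $\phi\ne\psi$.

Informally, the prior neglects no direction from $\psi$, up to constant factors in the distance and in the logarithm of the mass. For such priors, (7) gives $s(n)=o(n)$. Hence $b(n)=o(n)$ and $R(n)=o(n)$.

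### A. Late Identification at a Prescribed Time

For the converse we need a lower bound on the probability of stopping within a short window.

**Lemma 4** (Stopping in a Bounded Window). *If the prior is evenly spread, there is an integer $w\ge1$ such that, for all large $n$,*

$$P(n<\tau\le n+w)\ge e^{-CR(n)}.$$

*Proof.* **Step 1: the stopping region.** Let $\phi$ be the empirical distribution at time $n$, and suppose $\delta=\|\phi-\psi\|>0$. Put $\phi'=(\phi+\psi)/2$. Concavity of the logarithm and Pinsker's inequality give

$$\sum_x\phi_x\log(\phi'_x/\psi_x)\ge\tfrac12D_{KL}(\phi\|\psi)\ge\delta^2/4.$$

Take $\gamma=\psi_*/16$. On the ball $\|\theta-\phi'\|\le\gamma\delta/2$, we have $\theta_x\ge\psi_*/4$ and $\|\theta-\phi\|\le\delta$. The gradient of $\sum_x(\phi_x\log\theta_x-\theta_x)$ thus has norm at most $4\delta/\psi_*$ there. So every hypothesis in the ball has $\log\Lambda_\theta(X_1^n)\ge n\delta^2/8$, and Definition 4 gives

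$$M_n\ge e^{n\delta^2/8}\,W\big(\delta/(2A)\big)^A.$$

By (7), $W(\sqrt{2s(n)/n})\ge e^{-s(n)}-e^{-2s(n)}\ge e^{-2s(n)}$ for large $n$. With $C_1=5A$, it follows that $\|S_n\|\ge C_1b(n)$ implies $M_n\ge e^{s(n)}>c$ for large $n$.

Enlarge $n_0$ as needed, and for $n\ge n_0$ define

$$D_n=\{v\in\mathbb V:\|v\|\le C_1b(n),\ M(n\psi+v)\le c\}.$$

Here $n\psi+v$ has positive coordinates because $b(n)=o(n)$. These sets have four properties.

- $M_n\le c$ if and only if $S_n\in D_n$.
- $D_n$ is convex, because $M$ is convex on the positive orthant.
- $D_n$ contains the ball in $\mathbb V$ of radius $c_1b(n)$ about zero, by (10).
- $D_n$ increases with $n$. Indeed, $b$ increases, and adding $\psi$ to the argument of $M$ multiplies its integrand by $e^{-D_{KL}(\psi\|\theta)}\le1$.

**Step 2: staying far outside.** Since $EM_1=M_0$, some symbol $x$ has $M(e_x)\ge M_0$, where $e_x$ is its coordinate vector. By convexity, $M(ke_x)\ge M_0>c$ for all integers $k\ge1$.

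Let $Z_k$ be the $x$ coordinate of $S_k$. For a large fixed $j_0$, let $G$ be the event that the first $2^{j_0}$ symbols all equal $x$. For $j\ge j_0$, put

$$G_j=\{Z_k\ge4C_1b(2^{j+1})\text{ for all }2^j\le k\le2^{j+1}\}.$$

We use the standard binomial lower bound $P(Z_k\ge y)\ge e^{-Cy^2/k}$, valid for $\sqrt k\le y\le ak$. It gives

$$P\big(Z_{2^j}\ge(4C_1+1)b(2^{j+1})\big)\ge e^{-Cs(2^j)}.$$

By Kolmogorov's maximal inequality, $Z$ stays within $b(2^{j+1})$ of $Z_{2^j}$ during the next $2^j$ steps with probability at least $1/2$. Hence $P(G_j)\ge e^{-Cs(2^j)}$.

The events $G$ and $G_j$ are increasing in the independent indicators $\mathbf 1\{X_k=x\}$. By Harris's inequality [17], any finite intersection of them has probability at least the product of their probabilities. Intersecting $G$ with the $G_j$ for which $2^j\le n$, and using (6), we obtain

$$P\big(\tau>n,\ \|S_n\|\ge4C_1b(n)\big)\ge e^{-CR(n)}.$$

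Apply this at time $n'=\lceil n/2\rceil$, noting that $b(n)\le2b(n')$. By (11), a sufficiently large $C_2$ makes the probability of $\|S_{n'}\|>C_2\sqrt{nR(n)}$ less than half of this lower bound. Thus the event

$$\tau>n',\qquad2C_1b(n)\le\|S_{n'}\|\le C_2\sqrt{nR(n)}\tag{12}$$

has probability at least $e^{-CR(n)}$.

**Step 3: approaching the boundary.** Condition on any history satisfying (12). Put $v_1=S_{n'}$, $u=v_1/\|v_1\|$, and $\kappa=c_1/C_1$. Let $\sigma u$ be the boundary point of $D_n$ in direction $u$, so that $c_1b(n)\le\sigma\le C_1b(n)$. Choose a supporting unit vector $\xi\in\mathbb V$, which satisfies

$$\langle\xi,v\rangle\le\sigma\langle\xi,u\rangle\qquad(v\in D_n).$$

Taking $v=c_1b(n)\xi$ shows that $\langle\xi,u\rangle\ge\kappa$. The open half-space $\mathcal H=\{v:\langle\xi,v\rangle>\sigma\langle\xi,u\rangle\}$ contains $v_1$ and is disjoint from $D_n$.

For each integer $k$, every point of $\mathbb V$ is within distance $d$ of the set

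$$\Gamma_k=\Big\{y-k\psi:y\in\mathbb Z^d,\ \sum_xy_x=k\Big\}.$$

Choose $v_2\in\Gamma_n$ within distance $d$ of $(\sigma+2d/\kappa)u$. Then $v_2\in\mathcal H$.

Let $\ell=n-n'$. Since $\|v_2-v_1\|\le C\sqrt{nR(n)}=o(n)$, the vector $\ell\psi+v_2-v_1$ is a possible count vector for $\ell$ observations. An empirical distribution $\phi$ of $\ell$ observations has probability at least $(\ell+1)^{-d}e^{-\ell D_{KL}(\phi\|\psi)}$ [18], and $D_{KL}(\phi\|\psi)\le\|\phi-\psi\|^2/\psi_*$. So $S_n=v_2$ has conditional probability at least $(\ell+1)^{-d}e^{-CR(n)}$.

All words with these counts are equally likely. Each has a cyclic shift along which $\langle\xi,S_k\rangle$ stays at or above the linear interpolation of its endpoint values. To find it, start the word just after a minimum of the difference between the two. Thus at least a fraction $1/\ell$ of the words keep the path in $\mathcal H$, and hence outside $D_k$ for $n'\le k\le n$. As $\log n=o(R(n))$, the event $\{\tau>n,\ S_n=v_2\}$ has conditional probability at least $e^{-CR(n)}$.

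**Step 4: crossing the boundary.** By convexity, $D_n$ contains the open ball about $(\sigma-2d/\kappa)u$ of radius

$$\frac{2d}{\kappa\sigma}\,c_1b(n)\ge2d.$$

Put $w=\lceil(4d/\kappa+2d)/\psi_*\rceil$, and choose $v_3\in\Gamma_{n+w}$ within distance $d$ of the center of this ball. Then $v_3\in D_n\subseteq D_{n+w}$ and $\|v_3-v_2\|\le w\psi_*$. So $w\psi+v_3-v_2$ is a nonnegative integer vector with sum $w$. The path therefore moves from $v_2$ to $v_3$ in $w$ steps with probability at least $\psi_*^w$, and this forces $\tau\le n+w$. Multiplying the bounds from Steps 2–4 proves the lemma. ∎

### B. Distinct Distributions with the Same Moments

The following lemma is a version of the discrete Krein criterion; compare Pedersen [14]. We include a proof of the form we need.

**Lemma 5** (Atoms Near the Squares). *Let $T$ take values in $\mathbb Z^+$ and have finite moments. Let $\omega\ge1$ be nondecreasing with $\int_1^\infty\omega(x)x^{-2}dx<\infty$. Suppose that, for some integer $w$ and all large $k$,*

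$$P(k^2<T\le k^2+w)\ge e^{-\omega(k)}.$$

*Then another distribution on $\mathbb Z^+$ has the same moments as $T$.*

*Proof.* Fix a large integer $k_0\ge2w$. For $k\ge k_0$, choose an integer $\lambda_k\in(k^2,k^2+w]$ with $P(T=\lambda_k)\ge e^{-\omega(k)}/w$. Then $k<\sqrt{\lambda_k}\le k+1/4$.

Put $r_j=\lceil\omega(2^{j+1})+2k_0\log2^{j+1}\rceil$. The integral condition lets us choose $j_0$ with $\sum_{j\ge j_0}e\,r_j2^{-j}\le\pi$. Following Ingham [15], define the even entire function

$$H(\zeta)=\prod_{j\ge j_0}\left(\frac{\sin(e2^{-j}\zeta)}{e2^{-j}\zeta}\right)^{r_j}.$$

The inequality $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$ gives

$$|H(\zeta)|\le C_l|\zeta|^{-l}e^{\pi|\operatorname{Im}\zeta|}\quad(l\in\mathbb Z^+),\qquad|H(x)|\le x^{-2k_0}e^{-\omega(x)}\quad(x\ge2^{j_0}).\tag{13}$$

For the second bound, use the factor with $2^j\le x<2^{j+1}$. Now set

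$$\Phi(z)=\frac{H(\sqrt z)}{\sqrt z\sin(\pi\sqrt z)}\prod_{k=0}^{k_0-1}(z-k^2)\prod_{k\ge k_0}\frac{z-k^2}{z-\lambda_k}.$$

This function is meromorphic and not identically zero. Its only possible poles are simple poles at the $\lambda_k$, with real residues $\beta_k$.

The $k$-th factor of the infinite product has modulus at most

$$1+\frac w{|z-\lambda_k|}\le1+\frac w{(\sqrt{|z|}-\sqrt{\lambda_k})^2}.$$

That product is therefore uniformly bounded on the circles $|z|=(n+1/2)^2$. With its $k$-th factor removed, it is also bounded at $z=\lambda_k$, uniformly in $k$. Since $|\sin(\pi\sqrt{\lambda_k})|\ge2(\sqrt{\lambda_k}-k)$, (13) gives

$$|\beta_k|\le C\lambda_k^{k_0}\big|H(\sqrt{\lambda_k})\big|\le C\,P(T=\lambda_k).\tag{14}$$

On the circles, $|\sin(\pi\sqrt z)|\ge ae^{\pi|\operatorname{Im}\sqrt z|}$. By (13), $\Phi$ decays there faster than any power of $|z|$. The residue theorem gives $\sum_k\beta_k\lambda_k^m=0$ for every integer $m\ge0$, and these series converge absolutely by (14). Some $\beta_k$ is nonzero, since otherwise $\Phi$ would be entire and the maximum principle would force $\Phi\equiv0$.

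Add $\eta\beta_k$ to the mass at each $\lambda_k$. For small $\eta>0$, (14) shows that this produces a different probability distribution with the same moments. ∎

### C. The Exact Threshold

**Theorem 4** (Tail and Determinacy for Evenly Spread Priors). *In the setting of this section, let the prior be evenly spread. Then all moments of $\tau$ are finite, and*

$$-\log P(\tau>n)\asymp\sum_{k\le n}\frac{s(k)}k.$$

*Moreover, the following are equivalent.*

1. *The distribution of $\tau$ is determined by its moments.*
2. *$\int_0^1\sqrt{\log(1/W(\delta))}\,d\delta=\infty$.*
3. *$\sum_nn^{-3/2}\log(1/\varepsilon(n))=\infty$.*

*Proof.* The moment and tail claims follow from Theorem 3 and Lemma 4.

By (10) and (11),

$$\varepsilon(n)\le Ce^{-as(n)}+P(\|S_n\|>c_1b(n))\le Ce^{-as(n)}.$$

With Lemma 3, this shows that 2 implies 3. Theorem 1 shows that 3 implies 1.

If 2 fails, Lemma 3 gives

$$\int_1^\infty\frac{R(x^2)}{x^2}\,dx=\sum_k\frac{s(k)}{k^{3/2}}<\infty.$$

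By Lemma 4, we may apply Lemma 5 with $\omega(x)=1+CR(x^2)$. Hence 1 fails. ∎

**Corollary 1** (Rational Hypotheses and a Phase Transition). *Let $\psi$ have full support and let $0<\Pi(\psi)<p$.*

*(a) Let $\Theta$ consist of all rational probability vectors. Give a vector with least common denominator $k$ prior weight proportional to $k^{-\alpha}$, where $\alpha>d$. Then $-\log P(\tau>n)\asymp(\log n)^2$. All moments are finite, and they do not determine the distribution.*

*(b) Let the prior away from $\psi$ have density on the simplex proportional to $\exp(-\|\theta-\psi\|^{-\beta})$, where $\beta>0$. Then $-\log P(\tau>n)\asymp n^{\beta/(\beta+2)}$. The moments determine the distribution if and only if $\beta\ge2$.*

*Proof.* For $0<\delta\le2$, put $F(\delta)=\log(4/\delta)$ in (a) and $F(\delta)=\delta^{-\beta}$ in (b). We claim that $W(\delta)\le e^{-aF(\delta)}$, and that each ball in Definition 4 with $\|\phi-\psi\|=\delta$ has mass at least $e^{-C_\gamma F(\delta)}$. As $W\le1-\Pi(\psi)$, the first claim needs checking only for small $\delta$.

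In (a), there are at most $(k+1)^{d-1}$ vectors with denominator $k$. Each one other than $\psi$ is at distance at least $a/k$ from $\psi$. So $W(\delta)\le C\delta^{\alpha-d}$. By rounding, each of the balls contains a probability vector with denominator at most $C/(\gamma\delta)$, which gives the second claim.

In (b), the first claim is immediate. Each ball meets the simplex in volume at least $a(\gamma\delta)^{d-1}$, and the density there is at least $a\exp(-((1-\gamma)\delta)^{-\beta})$. This gives the second claim.

The claims show that both priors are evenly spread and that $\log(1/W)$ is comparable to $F$. By (9), $s(n)\asymp\log n$ in (a) and $s(n)\asymp n^{\beta/(\beta+2)}$ in (b). Theorem 4 completes the proof. ∎

*Remark 5.* The argument in [1] infers determinacy from the finiteness of the moments. Its conclusion is correct for finite sets, by Remark 3. Part (a) shows that the inference fails in general, even for a computable prior on finitely described coins.

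## VII. Conclusion

A finite hypothesis set is not needed for the sample complexity to have finite moments. Bounded likelihood ratios suffice for i.i.d. observations on an arbitrary standard Borel space, and bounded memory suffices for ergodic observations on a finite alphabet. Neither bound can simply be dropped. For evenly spread priors on i.i.d. processes, a single integral of the local prior mass decides whether the moments determine the distribution.

Our results assume a well-specified hypothesis set. We have not proved a necessary condition for determinacy for processes with memory, or for priors that are not evenly spread.

## Appendix: Background and Related Works

### A. Sequential Identification

Stein [3] proved exponential tails for the sequential probability ratio test. Baum and Veeravalli [4] did so for posterior thresholds over finitely many hypotheses, which is the closest earlier form of the finite-set theorem. Asymptotics of the moments as the error probabilities vanish are developed in [5], [6]. Berk [7] and Wijsman [8] give conditions for exponential tails with composite hypotheses. Theorem 4 shows that exponential tails are impossible for evenly spread priors.

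Recent work on power-one and betting tests [9], [10] studies the time to reject a false null. Here we study the time to accept a true hypothesis at which its rivals accumulate. Johnson and Rossell [11] showed that priors vanishing near a point null speed up the accumulation of evidence in its favor. The densities in Corollary 1(b) vanish in the same manner as their inverse moment priors.

### B. Boundary Crossing and Decoupling

Polynomial tails for square-root boundaries go back to Breiman [12]. Estimates for faster-growing boundaries, with an exponent given by the energy of the boundary, appear in Novikov [13]. These results guided Theorem 3 and Step 2 of Lemma 4. Theorem 1 has no finite-dimensional boundary to work with and relies on Lemma 2 instead. That lemma uses the standard superadditivity of relative entropy. It also controls a product of powers of martingales one step at a time, a device used in proofs of hypercontractivity, for example by Schramm and Tsirelson [19]. The cyclic shift in Lemma 4 is the classical cycle lemma.

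### C. The Moment Problem

Lin [16] surveys the criteria of Carleman and Krein, and Pedersen [14] gives a discrete version of the latter. The behavior in Corollary 1 parallels that of the lognormal and Weibull distributions. We claim no novelty for the moment criteria themselves. Our contribution is the estimates that allow them to be applied to the sample complexity. The integral (8) has the same form as the majorizing measure integral of Fernique and Talagrand, although we use no results on Gaussian processes.
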